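# Optimal Sample Size for the Worst-Case Violation of Sampled Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampled convex program replaces an infinite family of convex constraints by $N$ randomly chosen ones. Kanamori and Takeda bounded the largest amount by which its solution violates the original constraints. Their sample size, even after later refinements, is linear in the number $m$ of variables. We consider feasible programs on compact domains whose constraint is $L$-Lipschitz in a parameter $u$, sampled uniformly from a convex body of diameter $R$ in $\mathbb R^d$. We prove that $C(LR/\delta)^d(\Lambda+\log(1/\eta))$ samples keep the worst-case violation of the minimum-norm solution at most $\delta$ with probability $1-\eta$. Here $C$ is an absolute constant and
$$\Lambda=\log m+d\log\bigl(1+\log(1+m/d)\bigr).$$
A more general form covers nonconvex uncertainty sets and bounded densities. For the Euclidean unit ball, with $\delta/L\le\min\{1/8,d^{-1/2}\}$ and $\eta\le1/4$, we determine the sample size needed over all such programs, up to absolute constants and for every $m$ and $d$. It is
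$$(L/\delta)^d\bigl(\log(1/\eta)+\min\{\Lambda,\ d\log(L/\delta)\}\bigr).$$
In particular, the doubly logarithmic term cannot be removed.

**Key words.** Sampled Convex Programs, Worst-Case Violation, Sample Complexity, Convex Bodies, Lower Bounds.

## 1 Introduction

A robust convex program minimizes a linear function of $x\in\mathcal X\subset\mathbb R^m$ subject to $f(x,u)\le0$ for every $u$ in an uncertainty set $\mathcal U\subset\mathbb R^d$. Such programs are often hard to solve. The sampled convex program keeps only the constraints of $N$ independent samples from $\mathcal U$. It is an ordinary convex program, but its solution $\hat x_N$ usually violates some of the constraints that were left out.

Most of the theory concerns the probability of a violation. Calafiore and Campi [4] bounded this probability, and Campi and Garatti [5] found the sharp bound, of order $(m+\log(1/\eta))/N$ at confidence $1-\eta$. Later refinements use the observed number of support constraints [8] or a margin [11].

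Kanamori and Takeda [10] studied the size of the violation, $\max_u f(\hat x_N,u)$. If $f$ is Lipschitz in $u$, a violation larger than $\delta$ forces violation on a set of some probability $q=q(\delta)$. Their argument, combined with [5] as in Mohajerin Esfahani, Sutter and Lygeros [13], gives a sufficient sample size of order $(m+\log(1/\eta))/q$.

Two other approaches are relevant. The first ignores convexity and asks that the sample be $\delta/L$-dense in $\mathcal U$. On the unit ball, with $\delta/L$ small, this replaces $m$ by $d\log(L/\delta)$, which is unbounded as $\delta\to0$. Random coverings are studied in [15] in fixed dimension and in [3] in high dimension. The second is due to Wang and Jungers [18], who replace $m$ by $\log m$ in a bound on the optimal *value*. They use $m$ fixed points of $\mathcal U$ that determine the robust optimum. Their argument does not control the worst-case violation, whose location depends on the sample.

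In this paper we show that the dependence on the two dimensions is governed by
$$\Lambda(m,d)=\log m+d\log\bigl(1+\log(1+m/d)\bigr).\tag{1}$$
This quantity is of order $m$ for $m\le d$, of order $d\log\log d$ for $m=d^2$, and of order $\log m$ for fixed $d$ and large $m$.

Theorem 2.6 replaces $m$ in the sample size by $\Lambda(m,d)+d\log(1/\theta)$. It applies when the sampling density is bounded and the near-maximal sets of $f(x,\cdot)$ contain the part in $\mathcal U$ of a translate of one convex body. The number $\theta\le1$ measures how much of that translate the distribution fills. The Lipschitz and star-shapedness conditions of [10] imply this hypothesis.

Theorem 4.1 gives matching upper and lower bounds for uniform sampling from the unit ball, when $\delta/L\le\min\{1/8,d^{-1/2}\}$ and $\eta\le1/4$. In that setting the linear dependence on $m$ is optimal for $m\le d$. For $m=d^2$, the correct factor is $d\log\log d$, whereas the two earlier bounds on the violation give $d^2$ and at least order $d\log d$. It follows that no bound with the factor $\log m$, or even $\log m+d$, holds uniformly in the dimension.

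Section 2 states the upper bound and derives it from a tail estimate. Section 3 proves that estimate. Section 4 treats the ball and constructs the programs for the lower bound. Section 5 contains concluding remarks.

## 2 Sample Size for General Uncertainty Sets

We consider the programs
$$(RCP)\qquad\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,u)\le0\quad\forall u\in\mathcal U,$$
$$(SCP_N)\qquad\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,u_i)\le0,\quad i=1,\dots,N,$$
where $u_1,\dots,u_N$ are independent with law $P$ on $\mathcal U$. The violation probability and the worst-case violation of $x$ are
$$V(x)=P\{u:f(x,u)>0\},\qquad F(x)=\max_{u\in\mathcal U}f(x,u).$$
Norms are Euclidean, $B(z,r)$ is a closed ball, and logarithms are natural. A convex body is a compact convex set with nonempty interior. The letter $C$ denotes absolute constants, which may change from line to line.

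**Assumption 2.1.**

(a) $\mathcal X\subset\mathbb R^m$ is compact and convex, and $\mathcal U\subset\mathbb R^d$ is compact. The function $f$ is continuous and is convex in $x$, and $(RCP)$ is feasible.

(b) $P$ has a Lebesgue density bounded by $\bar p$.

Part (a) ensures that $(SCP_N)$ has an optimal solution. We break ties by letting $\hat x_N$ be the optimal solution of least norm. It is measurable by [13, Proposition 3.10]. For the uniform distribution we take $\bar p=1/\mathrm{Vol}(\mathcal U)$.

The result we improve is the following.

**Theorem 2.2 (Kanamori and Takeda [10, Theorem 2.5]).** *Let $q(\cdot)$ be increasing, with $P\{u:f(x,u)>F(x)-\delta\}\ge q(\delta)$ for all $x$ and all $0\le\delta\le\delta_0$. Let $0<\epsilon<q(\delta_0)$, $\eta\in(0,1)$ and*
$$N\ge\frac2\epsilon\log\frac1\eta+2m+\frac{2m}\epsilon\log\frac2\epsilon.$$
*Then, with probability at least $1-\eta$, both $V(\hat x_N)\le\epsilon$ and $F(\hat x_N)\le q^{-1}(\epsilon)$.*

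This theorem uses only the probability of the set on which $f(x,\cdot)$ is nearly maximal. We also use its shape.

**Definition 2.3.** Let $K\subset\mathbb R^d$ be a convex body and $q>0$. The pair $(K,q)$ is a *shape bound* at level $\delta>0$ if for every $x\in\mathcal X$ there is $z\in\mathbb R^d$ with
$$P(z+K)\ge q,\qquad f(x,u)\ge F(x)-\delta\quad\text{for all }u\in\mathcal U\cap(z+K).$$
Its *fill ratio* is $\theta=q/(\bar p\,\mathrm{Vol}(K))\in(0,1]$.

**Lemma 2.4.** *Let $P$ be uniform on $\mathcal U$, let every $f(x,\cdot)$ be $L$-Lipschitz, and put $r=\delta/L$.*

*(a) If $P(B(u,r))\ge q>0$ for all $u\in\mathcal U$, then $(B(0,r),q)$ is a shape bound at level $\delta$.*

*(b) Let $\mathcal U_0$ be a convex body with $\mathrm{conv}(\{u\}\cup\mathcal U_0)\subset\mathcal U$ for all $u\in\mathcal U$. Let $R$ be the diameter of $\mathcal U$, and suppose $r\le R$. Then*
$$K=\frac rR\,\mathcal U_0,\qquad q=\Bigl(\frac rR\Bigr)^d\frac{\mathrm{Vol}(\mathcal U_0)}{\mathrm{Vol}(\mathcal U)}$$
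*form a shape bound at level $\delta$ with $\theta=1$.*

*Proof.* Let $\bar u$ maximize $f(x,\cdot)$. Then $f(x,\cdot)\ge F(x)-\delta$ on $\mathcal U\cap B(\bar u,r)$, which gives (a). This set contains $\bar u+(r/R)(\mathcal U_0-\bar u)$, which gives (b). ∎

Assumption 2.3(a) of [10] provides a set $\mathcal U_0$ as in (b). Moreover, the functions $q_0(\delta)$ and $q_1(\delta)$ of [10] are constructed as lower bounds on $P(B(u,\delta/L))$. By (a), they can be used unchanged in what follows.

The next lemma is the main estimate. Its proof is given in Section 3.

**Lemma 2.5.** *Under Assumption 2.1, let $(K,q)$ be a shape bound at level $\delta$ with fill ratio $\theta$.*

*(a) If $n=\lfloor Nq/32\rfloor\ge m$, then $P^N\{F(\hat x_N)>\delta\}\le2^{-n}$.*

*(b) If $m\ge d$ and $\tau=1+2\log(m/d)$, then for every $N$,*
$$P^N\{F(\hat x_N)>\delta\}\le T_N:=\exp\Bigl(\log m+15d+2d\log\frac\tau\theta-\frac{Nq}{64}\Bigr).$$

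**Theorem 2.6.** *There is an absolute constant $C$ with the following property. Under Assumption 2.1, let $(K,q)$ be a shape bound at level $\delta$ with fill ratio $\theta$, and let $\eta\in(0,1)$. If*
$$N\ge\frac Cq\Bigl(\log\frac1\eta+\min\Bigl\{m,\ \Lambda(m,d)+d\log\frac1\theta\Bigr\}\Bigr),$$
*then $F(\hat x_N)\le\delta$ with probability at least $1-\eta$.*

*Proof.* Lemma 2.5(a) proves the statement with $m$ in place of the minimum. The function $t\mapsto\log(1+\log(1+t))$ is increasing and concave, vanishes at $0$, and exceeds $1/2$ at $1$. Hence
$$d\log\bigl(1+\log(1+m/d)\bigr)\ge\tfrac12\min\{m,d\}.\tag{2}$$
If $m<d$, the minimum in the theorem is therefore at least $m/2$, and we are done.

If $m\ge d$, put $a=\log(1+\log(1+m/d))\ge1/2$. Then $\log\tau\le\log2+a\le3a$, so $15d+2d\log\tau\le36da$. Lemma 2.5(b) now proves the statement with the second term of the minimum. ∎

**Corollary 2.7.** *Under Assumption 2.1, let $P$ be uniform, let $f$ be $L$-Lipschitz in $u$, and let $\mathcal U_0$ and $R$ be as in Lemma 2.4(b). For every $N\ge1$, with probability at least $1-\eta$,*
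$$F(\hat x_N)\le LR\left(C\,\frac{\mathrm{Vol}(\mathcal U)}{\mathrm{Vol}(\mathcal U_0)}\cdot\frac{\Lambda(m,d)+\log(1/\eta)}N\right)^{1/d}.$$
*If $\mathcal U$ is convex, one may take $\mathcal U_0=\mathcal U$.*

*Proof.* Let $\delta$ be the right-hand side. If $\delta\le LR$, apply Lemma 2.4(b) and Theorem 2.6. Otherwise use $F(\hat x_N)\le f(\hat x_N,u_1)+LR\le LR$. ∎

A union bound combines these results with any known bound on $V(\hat x_N)$, giving a simultaneous statement as in Theorem 2.2.

## 3 Tail Estimate for the Worst-case Violation

The idea is as follows. Suppose that the solution violates all constraints in a translate of $K$, and add $n$ further samples from that translate. The enlarged sample then has an $n$-element subset of a special kind. We show that no sample has many such subsets. Convexity in $x$ leaves few choices for $j$ of the added points, and those $j$ points nearly determine the translate. Balancing the two costs gives $j\approx d/\log(m/d)$ and produces the double logarithm.

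### 3.1 Counting sets of violated constraints

We first remove degeneracy. Fix $\alpha,\varepsilon>0$, and attach to the samples independent labels $\xi_i$, uniform on $[0,1]$. For a finite index set $T$, let $x(T)$ be the unique minimizer over $\mathcal X$ of
$$\phi(x)=c^\top x+\alpha\|x\|^2\quad\text{subject to}\quad f(x,u_i)\le\varepsilon\xi_i,\quad i\in T.$$
In this section, "constraint $i$" means this relaxed constraint.

There is always $T_0\subset T$ with $|T_0|\le m$ and $x(T_0)=x(T)$. Indeed, the constraint sets have a common point, but have none in the convex set $\{x\in\mathcal X:\phi(x)<\phi(x(T))\}$. By Helly's theorem, at most $m$ of them already have no common point in that set. Call $i\in T$ a *support index* if $x(T\setminus\{i\})\ne x(T)$. Every support index belongs to $T_0$, so there are at most $m$ of them.

Write $[M]=\{1,\dots,M\}$. Call $A\subset[M]$ *exposed* if $x([M]\setminus A)$ violates every constraint in $A$. The two parts of the next lemma are the arguments of Clarkson and Shor [6] and of Matoušek [12], adapted to our setting.

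**Lemma 3.1.** *Almost surely, the following hold for all $j\ge1$.*

*(a) There are at most $(e(m+j)/j)^j$ exposed sets of size $j$.*

*(b) Every exposed set of size at least $j$ contains an exposed set of size $j$.*

*Proof.* (a) Delete each index independently with probability $p=j/(m+j)$. For an exposed set $A$ of size $j$, choose $T_0$ as above for $T=[M]\setminus A$. Consider the event that all of $A$ is deleted and all of $T_0$ is kept. It has probability at least $p^j(1-p)^m$.

On this event the solution for the kept indices is $x([M]\setminus A)$, and $A$ is exactly the set of constraints that it violates. The events for different $A$ are therefore disjoint. Their number is at most $p^{-j}(1-p)^{-m}\le(e(m+j)/j)^j$.

(b) Because of the labels, almost surely no constraint $i\notin T$ is active at $x(T)$, for any $T$. Let $A$ be exposed and $T=[M]\setminus A$. Choose $a\in A$ minimizing $\phi(x(T\cup\{a\}))$. It suffices to show that $A\setminus\{a\}$ is exposed.

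Suppose that $x(T\cup\{a\})$ satisfies some constraint $a'\in A\setminus\{a\}$. By the choice of $a$ and uniqueness, $x(T\cup\{a'\})=x(T\cup\{a\})$. Constraint $a'$ is active at this point, since otherwise a small step towards $x(T)$ would improve on $x(T\cup\{a'\})$. But $a'\notin T\cup\{a\}$, a contradiction. ∎

### 3.2 Random translates of a convex body

We need a large subset of $K$ that, after a small random shift, rarely contains any given point outside $K$. Put
$$g(w)=\mathrm{Vol}(K\cap(w+K))/\mathrm{Vol}(K).$$

**Lemma 3.2.** *Let $0<s\le1/10$ and $\tau\ge1$. There are a convex body $D$ and a compact set $K_0\subset K$ with the following properties.*

*(a) For every $w\in D$,*
$$\mathrm{Vol}((w+K_0)\setminus K)\le s\,\mathrm{Vol}(K),\qquad\mathrm{Vol}(K\setminus(w+K_0))\le9s\,\mathrm{Vol}(K).$$

*(b) If $b\notin K$ and $w$ is uniform on $D$, then $\Pr\{b\in w+K_0\}\le e^{-\tau/2}$.*

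*(c) For $1\le j\le d$, we have $\int g(w)^j\,dw\le2\bigl(\tau d/(js)\bigr)^d\,\mathrm{Vol}(D)$.*

*Proof.* The function $g$ is even and continuous, and it is log-concave by the Brunn–Minkowski inequality. Thus $D_1=\{g\ge e^{-s}\}$ is a symmetric convex body. Let $\mu$ be the uniform law on $D_1$, and define
$$D=D_1/\tau,\qquad Q_u=(K-u)\cap(u-K),\qquad K_0=\{u\in K:\mu(Q_u)\ge3/4\}.$$
The set $K_0$ is compact, because $u\mapsto\mu(Q_u)$ is upper semicontinuous.

(a) For $w\in D_1$ we have $1-g(w)\le s$. By Fubini's theorem, $\int_K(1-\mu(Q_u))\,du\le2s\,\mathrm{Vol}(K)$. Hence $\mathrm{Vol}(K\setminus K_0)\le8s\,\mathrm{Vol}(K)$. Both inequalities follow, since $D\subset D_1$.

(b) Borell's lemma [2] states that, for a log-concave probability measure $\mu$, a symmetric convex set $Q$ with $\mu(Q)=a>0$, and $\tau\ge1$,
$$1-\mu(\tau Q)\le a\bigl((1-a)/a\bigr)^{(\tau+1)/2}.$$
For $u\in K_0$ it gives $\Pr\{u+w\notin K\}\le3^{-(\tau+1)/2}\le e^{-\tau/2}$.

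Choose a linear functional $l$ with $l(b)>\max_K l$, and let $u_0$ maximize $l$ on $K_0$. If $b-w\in K_0$, then $l(u_0+w)\ge l(b)$, so $u_0+w\notin K$. This proves (b).

(c) Let $\|\cdot\|_{D_1}$ be the norm with unit ball $D_1$. Log-concavity and $g(0)=1$ give $g(w)\le e^{-s\|w\|_{D_1}}$ outside $D_1$. Therefore
$$\int g^j\le\mathrm{Vol}(D_1)\Bigl(1+\frac{d!}{(js)^d}\Bigr)\le2\Bigl(\frac d{js}\Bigr)^d\tau^d\,\mathrm{Vol}(D).\qquad∎$$

### 3.3 Proof of Lemma 2.5

For each $z$ with $P(z+K)\ge q$, the set
$$O_z=\{x\in\mathcal X:f(x,u)>\varepsilon\text{ for all }u\in\mathcal U\cap(z+K)\}$$
is open in $\mathcal X$. Let $O$ be the union of these sets. A countable subcover gives a Borel map $x\mapsto z(x)$ on $O$ with $x\in O_{z(x)}$. By Definition 2.3, $F(x)>\delta+\varepsilon$ implies $x\in O$. Put
$$a_N=\Pr\{x([N])\in O\}.$$

Let $\varepsilon\to0$ and then $\alpha\to0$. By compactness and continuity, $x([N])$ converges to $\hat x_N$. Since $F$ is continuous, two applications of Fatou's lemma show that it suffices to prove both bounds for $a_N$, with $\alpha$ and $\varepsilon$ fixed.

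On the event $x([N])\in O$, write $z=z(x([N]))$. None of $u_1,\dots,u_N$ lies in $z+K$, and any further sample in $z+K$ gives a violated constraint. Put $n=\lfloor Nq/32\rfloor$. For $n\ge1$,
$$\binom{N+n}n q^n\ge(Nq/n)^n\ge32^n.\tag{3}$$

*Proof of (a).* Draw $N+n$ samples. The last $n$ indices form an exposed set with probability at least $a_Nq^n$. By exchangeability and Lemma 3.1(a), for $n\ge m$,
$$\binom{N+n}n a_Nq^n\le(2e)^n.$$
Now (3) gives $a_N\le2^{-n}$.

*Proof of (b).* We prove $a_N\le T_N$ by induction on $N$. There is nothing to prove when $T_N\ge1$, which includes $N=0$. Otherwise $Nq>960d$, so $n\ge8d$ and $Nq\le64n$.

Apply Lemma 3.2 with $s=\theta/512$, and put $j=\lceil d/\tau\rceil\le d$. Let $w$ be uniform on $D$ and independent of the samples, and put $y=z+w$. Call the outcome *sparse* if $x([N])\in O$ and at most $n$ of $u_1,\dots,u_N$ lie in $y+K_0$. Let $b_N$ be the probability of a sparse outcome.

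**Step 1: outcomes that are not sparse.** We bound the expected number of samples in $y+K_0$, counted on the event $x([N])\in O$. By Lemma 3.2(b), the support indices contribute at most
$$me^{-\tau/2}a_N\le da_N\le na_N/8.$$

If $i$ is not a support index, then $x([N])=x([N]\setminus\{i\})$. In that case $u_i$ is counted only if $x([N]\setminus\{i\})\in O$ and
$$u_i\in z(x([N]\setminus\{i\}))+\bigl((w+K_0)\setminus K\bigr).$$
The point $u_i$ is independent of $x([N]\setminus\{i\})$ and $w$. By Lemma 3.2(a), these indices contribute at most
$$Na_{N-1}\,\bar p\,s\,\mathrm{Vol}(K)=Nqa_{N-1}/512\le na_{N-1}/8.$$
Markov's inequality gives
$$a_N\le b_N+(a_N+a_{N-1})/8.\tag{4}$$

**Step 2: adding samples.** Fix a sparse outcome, and let $G=(z+K)\cap(y+K_0)$. By Lemma 3.2(a),
$$P(G)\ge q-9s\bar p\,\mathrm{Vol}(K)\ge q/2.$$
Draw $n$ more samples. For an index set $J$ of size $j$, let
$$Z(J)=\{y'\in\mathbb R^d:u_i\in y'+K\text{ for all }i\in J\}.$$
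Call $J$ *localizing* if $\mathrm{Vol}(Z(J))\le\Gamma\,\mathrm{Vol}(D)$, where
$$\Gamma=2^{n+2}(2/\theta)^j\bigl(\tau d/(js)\bigr)^d.$$

Condition on all the new samples lying in $G$. We have $P(y'+K\mid G)\le(2/\theta)\,g(y'-z)$. So for a set $J$ of $j$ new indices, Lemma 3.2(c) gives
$$\mathbb E\,\mathrm{Vol}(Z(J))\le(2/\theta)^j\int g^j\le2^{-n-1}\Gamma\,\mathrm{Vol}(D).$$
There are at most $2^n$ such sets. With conditional probability at least $1/2$, all of them are therefore localizing.

**Step 3: counting.** For an $n$-element set $A\subset[N+n]$ and $y\in\mathbb R^d$, let $I(A,y)$ be the indicator that the following four conditions hold:

- $A$ is exposed.
- Every $j$-element subset of $A$ is localizing.
- $u_i\in y+K_0$ for all $i\in A$.
- At most $2n$ of the $N+n$ samples lie in $y+K_0$.

For $A=\{N+1,\dots,N+n\}$, Step 2 shows that
$$\frac12\Bigl(\frac q2\Bigr)^nb_N\le\frac1{\mathrm{Vol}(D)}\,\mathbb E\int I(A,y)\,dy.\tag{5}$$
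By exchangeability, (5) holds for every $A$.

If $I(A,y)=1$, then by Lemma 3.1(b) the set $A$ contains an exposed set $J$ of size $j$. This $J$ is localizing, and $y\in Z(J)$. By Lemma 3.1(a) and $j\le m$, all such $y$ lie in a set of volume at most $(2em/j)^j\,\Gamma\,\mathrm{Vol}(D)$. For each $y$, the last two conditions allow at most $4^n$ sets $A$. Summing (5) over $A$ and using (3), we obtain
$$b_N\le2\cdot16^{-n}\cdot4^n\Bigl(\frac{2em}j\Bigr)^j\Gamma=8\Bigl(\frac{2em}j\Bigr)^j\Bigl(\frac2\theta\Bigr)^j\Bigl(\frac{\tau d}{js}\Bigr)^d2^{-n}.$$

**Step 4: conclusion.** Since $j\ge d/\tau$, we have $\tau d/(js)\le512\tau^2/\theta$ and
$$\log(2em/j)\le\log(2e)+(\tau-1)/2+\log\tau\le2\tau.$$
As $j\le d/\tau+1$, it follows that $j\log(2em/j)\le2d+\log(2em)$. Also $2^{-n}\le2e^{-Nq/64}$. Hence
$$2b_N\le\exp\Bigl(\log(64em)+(2+\log1024)d+2d\log\frac\tau\theta-\frac{Nq}{64}\Bigr)\le T_N.$$
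By (4) and the induction hypothesis,
$$a_N\le\tfrac87b_N+\tfrac17a_{N-1}\le\bigl(\tfrac47+\tfrac17e^{1/64}\bigr)T_N\le T_N.\qquad∎$$

## 4 Optimal Sample Size for the Unit Ball

In this section $\mathcal U=B(0,1)\subset\mathbb R^d$ and $P$ is uniform. This is the ellipsoidal uncertainty set of [10, Section 4.2]. A program is *admissible* if it has $m$ variables, satisfies Assumption 2.1, and its constraint function is $L$-Lipschitz in $u$. We may always add unused variables to a program.

**Theorem 4.1.** *There are absolute constants $c_0,C>0$ with the following property. Let $m,d\ge1$, $0<\eta\le1/4$ and $0<r=\delta/L\le\min\{1/8,d^{-1/2}\}$. Put*
$$H=\log(1/\eta)+\min\{\Lambda(m,d),\ d\log(1/r)\}.$$

*(i) If $N\ge Cr^{-d}H$, then every admissible program has $P^N\{F(\hat x_N)>\delta\}\le\eta$.*

*(ii) If $1\le N\le c_0r^{-d}H$, then there is an admissible program for which, with probability greater than $\eta$, every optimal solution $x$ of $(SCP_N)$ has $F(x)>\delta$.*

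The program in (ii) may depend on all the parameters, including $N$. To construct it, we first show that a large ball without samples can be found by inspecting a limited number of samples and then solving linear inequalities. We then write this procedure as a convex program.

### 4.1 Finding an empty ball

The first lemma is a standard use of Gordon's inequality, as in the study of the perceptron [16].

**Lemma 4.2.** *Let $k\ge400$, and let $g_1,\dots,g_p$ be independent standard Gaussian vectors in $\mathbb R^k$. Let $\kappa_1,\dots,\kappa_p$ be real numbers with $\sum_i\mathbb E(\gamma-\kappa_i)_+^2\le k/100$, where $\gamma$ is standard normal. With probability at least $0.92$, some $w$ with $\|w\|\le1$ satisfies $\langle g_i,w\rangle\le\kappa_i$ for all $i$.*

*Proof.* If there is no such $w$, the minimax theorem gives a unit vector $\lambda\ge0$ with $\|\sum_i\lambda_ig_i\|+\langle\kappa,\lambda\rangle<0$. Let $g\in\mathbb R^k$ and $h\in\mathbb R^p$ be independent standard Gaussian vectors. Gordon's inequality [9], in the form of [17, Theorem II.1(i)], gives
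$$\Pr\Bigl\{\min_\lambda\Bigl(\Bigl\|\sum_i\lambda_ig_i\Bigr\|+\langle\kappa,\lambda\rangle\Bigr)<0\Bigr\}\le2\Pr\Bigl\{\min_\lambda\bigl(\|g\|+\langle h+\kappa,\lambda\rangle\bigr)\le0\Bigr\},$$
where $\lambda$ ranges over nonnegative unit vectors.

The event on the right implies $\|g\|^2\le k/2$ or $\|(-h-\kappa)_+\|^2\ge k/2$. By the inequalities of Chebyshev and Markov, these have probabilities at most $8/k\le0.02$ and $0.02$. ∎

Case (b) of the next lemma uses a second moment estimate, like the one for the negative perceptron in [14]. We strengthen it by concentration, a device due to Frieze [7].

**Lemma 4.3.** *There are absolute constants $d_0\ge800$, $\ell_0>1$ and $c_1\in(0,1]$ with the following property. Let $d\ge d_0$, and suppose that either*

*(a) $\ell=1$, $\ 400\le k\le\lceil d/2\rceil$, $\ t=c_1k$, $\ n=0$; or*

*(b) $\ell_0\le\ell\le d^{1/5}$, $\ k=\lceil d/2\rceil$, $\ t=(d/8)\log\ell$, $\ n=\lceil10te^{3\ell^2/2}\rceil$.*

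*Let $\Pi$ be a homogeneous Poisson process on $\mathbb R^d$ with $t$ expected points in a unit ball. Then there are a $k$-dimensional subspace $E$, a set $W$ that is a ball or empty, and a measurable function $\zeta$ of $\Pi\cap W$ with finitely many values in $B(0,1/2)$, such that the following holds with probability at least $2/3$: $|\Pi\cap W|\le n$, and some $v\in E\cap B(0,1/2)$ satisfies*
$$\|u-\zeta\|^2-2\langle u-\zeta,v\rangle\ge1-2/d\quad\text{for all }u\in\Pi.\tag{6}$$

*Proof.* Write $u=(u',u'')\in\mathbb R^{\lfloor d/2\rfloor}\times\mathbb R^{\lceil d/2\rceil}$. We choose $\zeta$ in the first factor, and let $E$ be spanned by the first $k$ coordinates of the second.

For $z\in\mathbb R^d$, put $y_z(u)=d\log\|u-z\|$. For fixed $z$, the values $y_z(u)$, $u\in\Pi$, form a Poisson process of intensity $te^y\,dy$. Define
$$\kappa(y)=\begin{cases}\ell(y+1)/2,&y\ge-1,\\2\ell(y+1),&y<-1,\end{cases}\qquad\varphi(y)=\begin{cases}e^{-\ell^2(y+1)^2/8},&y\ge0,\\1+4\ell^2y^2,&y<0.\end{cases}$$
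We have $\mathbb E(\gamma-\kappa)_+^2\le e^{-\kappa^2/2}$ for $\kappa\ge0$, and $\mathbb E(\gamma-\kappa)_+^2\le1+\kappa^2$ for all $\kappa$. Hence $\mathbb E(\gamma-\kappa(y))_+^2\le\varphi(y)$. Direct integration gives
$$\int_{-\infty}^0\varphi e^y\,dy=1+8\ell^2,\qquad J:=t\int_0^\infty\varphi e^y\,dy\le Cte^{-\ell^2/8},\qquad\nu:=t\int_{\mathbb R}\varphi^2e^y\,dy\le Ct\ell^4.\tag{7}$$

**Step 1: the choice of $\zeta$.** We find $\zeta$, depending only on the pairs $(u',\|u''\|)$ for $u\in\Pi\cap W$, such that
$$\mathbb E\sum_{u\in\Pi}\varphi(y_\zeta(u))\le k/1000.\tag{8}$$
In case (a), take $W=\emptyset$ and $\zeta=0$. Then (8) follows from (7) if $c_1$ is small.

In case (b), let $\mathcal Z$ be a maximal $\sqrt{\ell/d}$-separated subset of the ball of radius $\ell/\sqrt d$ about $0$ in the first factor. Comparing volumes gives $|\mathcal Z|\ge\ell^{\lfloor d/2\rfloor/2}\ge e^t$. Let $W=\{u:\|u\|^2\le1+3\ell^2/d\}$, so that $\mathbb E|\Pi\cap W|\le te^{3\ell^2/2}$. Let $\zeta$ be the first minimizer, in a fixed order, in
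$$\Phi=\min_{z\in\mathcal Z}\sum_{u\in\Pi\cap W}\varphi(y_z(u)).$$

Let $Y$ count the $z\in\mathcal Z$ for which $\Pi\cap B(z,1)$ is empty and $\sum_{u\in\Pi\setminus B(z,1)}\varphi(y_z(u))\le2J$. The two conditions are independent, so Markov's inequality gives $\mathbb EY\ge|\mathcal Z|e^{-t}/2$.

Two unit balls with centers at distance $\Delta\le2$ intersect inside a ball of radius $(1-\Delta^2/4)^{1/2}$. For distinct centers in $\mathcal Z$, the intersection thus has relative volume at most $e^{-\ell/8}$. Consequently
$$\mathbb EY^2\le|\mathcal Z|e^{-t}+|\mathcal Z|^2\exp(-2t+te^{-\ell/8})\le2|\mathcal Z|^2\exp(-2t+te^{-\ell/8}).$$
By the Cauchy–Schwarz inequality,
$$\Pr\{\Phi\le2J\}\ge\Pr\{Y>0\}\ge\tfrac18\exp(-te^{-\ell/8}).\tag{9}$$

We use the following inequality of Wu [19], in the form of [1, Corollary 3.4(ii)]. Suppose that adding a point $u$ changes a Poisson functional $\Phi$ by $D_u\Phi\ge0$, and that the integral of $(D_u\Phi)^2$ against the intensity is almost surely at most $\nu$. Then
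$$\Pr\{\Phi\le\mathbb E\Phi-a\}\le e^{-a^2/(2\nu)}\quad\text{for }a\ge0.$$
In our case $0\le D_u\Phi\le\varphi(y_\zeta(u))$, so this applies with $\nu$ from (7). Comparison with (9) gives
$$\mathbb E\Phi\le2J+\sqrt{2\nu(te^{-\ell/8}+3)}.$$

The points outside $W$ are independent of $\zeta$. Those with $y_\zeta\ge0$ contribute at most $J$ to the expectation in (8). A point $\zeta+\rho\omega$ with $\rho<1$ and $\|\omega\|=1$ lies outside $W$ only if $\langle\zeta,\omega\rangle>\ell^2/d$. For a unit vector $e$ and $a\ge0$, the spherical cap $\{\langle e,\omega\rangle\ge a\}$ has normalized measure at most $e^{-da^2/2}$. So the points outside $W$ with $y_\zeta<0$ contribute at most $t(1+8\ell^2)e^{-\ell^2/2}$.

Using $t=(d/8)\log\ell$ and $d\ge\ell^5$, the left side of (8) is at most
$$Cd\bigl(\ell^2e^{-\ell/16}\log\ell+\ell^{-1/2}\sqrt{\log\ell}\bigr).$$
This proves (8) if $\ell_0$ is large.

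**Step 2: the choice of $v$.** We take $v=w/(\ell\sqrt d)$ with $w\in E$ and $\|w\|\le1$. For large $d_0$, both $v$ and $\zeta$ lie in $B(0,1/2)$. Put $R_1=1+3\ell/\sqrt d$. If $\|u\|>R_1$, then $\|u-\zeta\|\ge1+2\|v\|$, and (6) holds at $u$. It remains to treat the finitely many points in $B(0,R_1)$.

Given all pairs $(u',\|u''\|)$, the directions of the $u''$ are independent and uniform. Represent them as $G_u/\|G_u\|$, with standard Gaussian vectors $G_u$ independent of those pairs. Then
$$d\,\langle u-\zeta,v\rangle=\frac{a_u}\ell\langle G_u,w\rangle,\qquad a_u=\frac{\sqrt d\,\|u''\|}{\|G_u\|}.$$

For a uniform point of $B(0,R_1)$ and large $d$, standard $\chi^2$ tail bounds show that $\|u''\|$ and $\|G_u\|/\sqrt d$ both lie in $[0.6,0.8]$, except with probability at most $Ce^{-d/C}$. The expected number of points in this ball is $tR_1^d\le d^2e^{3d^{7/10}}$. So for large $d_0$, all the $a_u$ lie in $[1/2,2]$ with probability at least $0.99$.

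By (8), $\sum_u\varphi(y_\zeta(u))\le k/100$ with probability at least $0.9$. This event depends only on the pairs. Conditionally on the pairs, Lemma 4.2 then gives, with probability at least $0.92$, a vector $w$ with $\langle G_u,w\rangle\le\kappa(y_\zeta(u))$ for all $u\in\Pi\cap B(0,R_1)$.

For $a\in[1/2,2]$ we have $a\kappa(y)/\ell\le y+1$. Hence, with $y=y_\zeta(u)$,
$$\|u-\zeta\|^2-2\langle u-\zeta,v\rangle\ge e^{2y/d}-\frac{2(y+1)}d\ge1-\frac2d.$$
Finally, $|\Pi\cap W|\le n$ with probability at least $0.9$. The failure probabilities sum to at most $0.29<1/3$. ∎

### 4.2 Realization by a convex program

**Lemma 4.4.** *Let $S=\{u_1,\dots,u_N\}$ with $N\ge1$, and let $r_1>r=\delta/L$. Let $E$ be a $k$-dimensional subspace, and let $W$ be a ball or empty. Let $\zeta$ be a measurable function of $S\cap W$ with finitely many values in $B(0,1/2)$. Suppose that, with probability greater than $1/2$, $|S\cap W|\le n$ and some $v\in E\cap B(0,1/2)$ satisfies*
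$$\|u-\zeta\|^2-2\langle u-\zeta,v\rangle\ge r_1^2\quad\text{for all }u\in S.\tag{10}$$
*If $m\ge2n+k+2$, then there is an admissible program for which, with probability greater than $1/2$, every optimal solution $x$ of $(SCP_N)$ has $F(x)>\delta$.*

*Proof.* We may assume $m=2n+k+2$.

**Step 1: discretization.** Cut $W$ by a dyadic grid into open cells $Q_1,\dots,Q_M$, ignoring a null set. As the grid is refined, the $\sigma$-fields generated by the set of occupied cells increase, up to null sets, to the one generated by $S\cap W$. By martingale convergence, we can replace $\zeta$ by a function of the set of occupied cells, changing it with arbitrarily small probability.

Let $\psi_l(u)=\min\{1,\mathrm{dist}(u,Q_l^c)/\sigma\}$. For small $\sigma>0$, with probability arbitrarily close to one, $\psi_l(u)=\mathbf 1\{u\in Q_l\}$ for all $l$ and all $u\in S$. So this property and the event in the hypothesis hold together with probability greater than $1/2$. Call such samples *good*.

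For $\mathbf h\in\{0,\dots,M\}^n$, let $\zeta_{\mathbf h}$ be the value of $\zeta$ when the occupied cells are those listed by the nonzero entries of $\mathbf h$.

**Step 2: the constraints.** The variables are $x=(x_0,a_1,b_1,\dots,a_n,b_n,s,v)$, with $v\in E$. The compact convex set $\mathcal X$ is given by
$$0\le x_0\le\bar x,\qquad0\le a_i\le M,\qquad a_i^2\le b_i\le M^2,\qquad\|v\|^2\le s\le1/4.$$
Put $(a_0,b_0)=(M+1,(M+1)^2)$ and
$$\pi_h(a,b)=b-2ha+h^2,\qquad\Delta_{\mathbf h}(x)=\sum_{i=1}^n\pi_{h_i}(a_i,b_i).$$
These functions are affine, and $\pi_h(a,a^2)=(a-h)^2$. Fix $r_2\in(r,r_1)$ and a large number $\Gamma$, and define
$$\begin{aligned}
f_1&=\max_{1\le i\le n,\ 0\le h\le M+1}\Bigl[\sum_{1\le l<h}l\,\psi_l(u)-a_i-\Gamma\pi_h(a_{i-1},b_{i-1})\Bigr],\\
f_2&=\max_{\mathbf h}\Bigl[r_1^2-\|u-\zeta_{\mathbf h}\|^2+2\langle u-\zeta_{\mathbf h},v\rangle-\Gamma\Delta_{\mathbf h}(x)\Bigr],\\
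f_3&=\max_{\mathbf h,\ v'\in E\cap B(0,1/2)}\Bigl[L\bigl(r_2-\|u-\zeta_{\mathbf h}-v'\|\bigr)-\Gamma\Delta_{\mathbf h}(x)-\Gamma\bigl(s-2\langle v',v\rangle+\|v'\|^2\bigr)\Bigr].
\end{aligned}$$
Here $h$ ranges over integers, and $f_1$ is omitted if $n=0$. The function $f_1$ records the occupied cells, $f_2$ imposes (10), and $f_3$ places a peak in the empty ball.

Let $f=\max\{\beta f_1,\beta f_2,f_3\}-x_0$. This function is continuous and is a maximum of affine functions of $x$. It is $L$-Lipschitz in $u$ if $\beta>0$ is small, and $(RCP)$ is feasible if $\bar x$ is large.

**Step 3: the lexicographic minimum.** For a good sample, define $x^*$ as follows. Put $x_0^*=0$. Let $\mathbf a^*=(a_1^*,\dots,a_n^*)$ list the indices of the occupied cells in decreasing order, padded with zeros, and put $b_i^*=(a_i^*)^2$. Let $v^*$ be the solution of (10) in $E$ of least norm, and put $s^*=\|v^*\|^2$. Then
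$$\max_{u\in S}\sum_{1\le l<a_{i-1}^*}l\,\psi_l(u)=a_i^*,\qquad i=1,\dots,n,\tag{11}$$
where $a_0^*=M+1$.

We check that $x^*$ is feasible for $(SCP_N)$. Terms with $h\ne a_{i-1}^*$ or $\mathbf h\ne\mathbf a^*$ carry a penalty of at least $\Gamma$. They are nonpositive for large $\Gamma$, chosen independently of the sample. The remaining terms of $f_1$ and $f_2$ are nonpositive by (11) and (10). For $u\in S$, (10) gives $\|u-\zeta-v^*\|\ge r_1$. So the remaining terms of $f_3$ are at most
$$L(r_2-r_1)+L\|v'-v^*\|-\Gamma\|v'-v^*\|^2\le L(r_2-r_1)+L^2/(4\Gamma),$$
which is nonpositive for large $\Gamma$. On the other hand, taking $u=\zeta+v^*\in\mathcal U$ and $v'=v^*$ shows that $F(x^*)\ge Lr_2>\delta$.

The point $x^*$ is the lexicographically least feasible point. Indeed, consider a feasible point that agrees with $x^*$ in all coordinates before a given one. In the successive cases, we have:

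- $x_0\ge0$, by the definition of $\mathcal X$.
- $a_i\ge a_i^*$, by $f_1$ and (11).
- $b_i\ge b_i^*$, by the definition of $\mathcal X$.
- $s\ge\|v\|^2\ge s^*$, by $f_2$.

If $s=s^*$ as well, then $v=v^*$, because the solution of least norm is unique.

**Step 4: the objective.** Let $\mathcal C_0$ be the feasible set of $(SCP_N)$. Let $\mathcal C_l$ be the set of minimizers of the $l$th coordinate on $\mathcal C_{l-1}$. Say that a fixed vector $c'$ *works at stage $l$* if, with probability greater than $1/2$, all minimizers of $c'^\top x$ on $\mathcal C_l$ lie in the relatively open set $\{F>\delta\}$. By Step 3, the zero vector works at stage $m$.

Suppose that $c'$ works at stage $l\ge1$, and let $e_l$ be the $l$th coordinate vector. As $\varepsilon\downarrow0$, every limit point of minimizers of $(e_l+\varepsilon c')^\top x$ on $\mathcal C_{l-1}$ minimizes $c'^\top x$ on $\mathcal C_l$. By compactness and Fatou's lemma, $e_l+\varepsilon c'$ works at stage $l-1$ for some fixed $\varepsilon>0$. A vector that works at stage $0$ is the required objective. ∎

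### 4.3 Proof of Theorem 4.1

*Proof of (i).* We first show that
$$P(B(z,\rho))\ge\rho^d/5\quad\text{for }z\in\mathcal U,\ 0<\rho\le d^{-1/2}.\tag{12}$$
Write $z=ae$ with $\|e\|=1$ and $a\in[0,1]$, and let $w$ be uniform on $B(0,1)$. If $\langle e,w\rangle\le-\rho/2$, then both $e+\rho w$ and $\rho w$ lie in $\mathcal U$, and hence so does $z+\rho w$. The density of $\langle e,w\rangle$ is at most $\sqrt{(d+1)/(2\pi)}\le0.6\sqrt d$. So this event has probability at least $1/2-0.3$, which proves (12).

By Lemma 2.4(a), Theorem 2.6 applies with $q=r^d/5$ and $\theta=1/5$. By (2), $\min\{m,\Lambda+d\log5\}\le C\Lambda$. This proves (i) with $\Lambda$ in place of the minimum in $H$.

For the other term, take an $r/(2d)$-net of $\mathcal U$ with at most $(1+4d/r)^d\le r^{-4d}$ points. If $F(\hat x_N)>\delta$, then some ball of radius $r$ centered in $\mathcal U$ contains no sample. The same is then true of a ball of radius $r(1-1/(2d))$ about a net point. By (12), this has probability at most $r^{-4d}e^{-Nr^d/10}$. This completes the proof of (i).

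*Proof of (ii).* We use two constructions.

**First construction.** Put $r'=(3/2)^{1/d}r$. A maximal $2r'$-separated subset of $B(0,3/4)$ has $M_0\ge(4r)^{-d}\ge r^{-d/3}$ points. Take $m'=\min\{m,M_0\}$ of them, $z_1,\dots,z_{m'}$. Minimize $-\sum_l x_l$ over $[0,1]^{m'}$, with
$$f(x,u)=L\sum_lx_l\,(r'-\|u-z_l\|)_+.$$
The open balls of radius $r'$ about the $z_l$ are disjoint and lie in $\mathcal U$, so the program is admissible. If one of them contains no sample, every optimal solution has $F=Lr'>\delta$.

The number of empty balls has mean $\mu=m'(1-\frac32r^d)^N\ge m'e^{-3Nr^d}$ and second moment at most $\mu+\mu^2$. It is therefore positive with probability at least $\mu/(1+\mu)$. This exceeds $\eta$ when $\mu\ge2\eta$. So the conclusion of (ii) holds whenever
$$Nr^d\le\tfrac13\log\frac{m'}{2\eta}.\tag{13}$$

**Second construction.** Take parameters as in Lemma 4.3 with $2n+k+2\le m$. We claim that the conclusion of (ii) also holds whenever
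$$Nr^d\le t/100.\tag{14}$$
Put $\rho=r(1-3/d)^{-1/2}<1$, so that $\rho^d\le5r^d$. The number $N'$ of points of $\rho\Pi$ in $\mathcal U$ is Poisson with mean $t\rho^{-d}\ge20N$. By Chebyshev's inequality, $\Pr\{N'<N\}<0.06$.

Realize these points as the first $N'$ terms of the sequence $u_1,u_2,\dots$. Let $\Pi'$ consist of $u_{N+1},\dots,u_{N'}$ and the points of $\rho\Pi$ outside $\mathcal U$. Then $\Pi'$ is independent of $S$, and $\rho\Pi=S\cup\Pi'$ when $N'\ge N$. So the conclusion of Lemma 4.3, scaled by $\rho$, holds for $S\cup\Pi'$ with probability greater than $0.6$.

By Fubini's theorem, the same is true for some fixed value of $\Pi'$. For that value, the hypothesis of Lemma 4.4 holds with $r_1^2=\rho^2(1-2/d)>r^2$. This proves the claim.

**Choice of parameters.** Put $\lambda=\Lambda(m,d)-\log m$. We show that parameters can be chosen so that
$$\lambda\le C(t+\log 2m),\tag{15}$$
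where $t=0$ means that the second construction is not used. Enlarge $\ell_0$ so that $2n+k+2\le de^{2\ell^2}$ in case (b) of Lemma 4.3. Then enlarge $d_0$ so that $d_0\ge\ell_0^5$.

We always have $\lambda\le m$ and $\lambda\le d\log2m$. So $t=0$ suffices if $m<402$ or $d<d_0$. Otherwise put
$$\ell_1=\min\Bigl\{\sqrt{\tfrac12\bigl(\log(m/d)\bigr)_+},\ d^{1/5}\Bigr\}.$$

- If $\ell_1<\ell_0$, then $m\le e^{2\ell_0^2}d$, so $\lambda\le C\min\{m,d\}$. Case (a) with $k=\min\{m-2,\lceil d/2\rceil\}$ gives (15).
- If $\ell_0\le\ell_1<d^{1/5}$, use case (b) with $\ell=\ell_1$. It needs at most $de^{2\ell^2}=m$ variables, and $\lambda\le d\log(2+2\ell^2)\le Ct$.
- If $\ell_1=d^{1/5}$, use case (b) with $\ell=\ell_1$. It again needs at most $m$ variables, and $t=(d/40)\log d$. The inequality $d\log a\le d\log d+a$, valid for $a>0$, gives $\lambda\le40t+1+\log2m$.

This proves (15). Since $\min\{\log2m,\ d\log(1/r)\}\le3\log2m'$ and $\eta\le1/4$, it follows that
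$$H\le C\Bigl(\log\frac{m'}{2\eta}+t\Bigr).$$
For a small absolute constant $c_0$, the inequality $Nr^d\le c_0H$ therefore implies (13) or (14). ∎

## 5 Concluding Remarks

The violation probability of a sampled convex program can be of order $m/N$. When $m$ is much larger than $d$, however, it is unlikely that so much violation gathers in one translate of a fixed convex body. Theorem 2.6 quantifies this and improves the sample size of Kanamori and Takeda accordingly. Theorem 4.1 shows that, for uniform sampling from the ball and small $\delta/L$, the better of this bound and the elementary net bound is optimal in $m$, $d$, $\delta$ and $\eta$ simultaneously.

The constants have not been optimized, and for moderate $m$ the binomial bound of [5] may give a smaller numerical sample size. The lower bound concerns the whole class of Lipschitz constraints, so narrower classes may need fewer samples. We do not know whether the term $d\log(1/\theta)$ in Theorem 2.6 can be removed for uniform sampling from every convex body. Removing it would give the factor $\Lambda(m,d)$ together with the exact least ball probability $q$ for all such sets.
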